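# Noisy Oja Plasticity Attains the Optimal Competitive Ratio on Endogenous Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

In coupled representation learning, the current representation decides which data are seen next. We determine how well a subspace learner can do when this feedback is arbitrary. First, we give a randomized version of Oja's rule that stores only $m$ orthonormal weight vectors. On every stream in the unit ball, even one chosen with knowledge of the current weights, its cumulative squared error is asymptotically at most $(m+1)/(m+1-k)$ times that of the best $k$-dimensional subspace in hindsight, for all $k\le m$ at once. No mixing, spectral gap or timescale separation is assumed, and the factor persists in networks of agents that relay their reconstructions. Second, no learner has a smaller factor, whatever its memory. In continuous time the rule is Oja's with white output noise. Variance $1/(m+1)$ is the only level that attains the factor, and the noiseless rule has no finite factor. Third, under error-seeking Langevin exploration of a compact manifold, the time-averaged worst-case squared error is within the same factor of the squared Kolmogorov width, in the limit of long times, slow learning and low temperature. For a noiseless variant with weight decay, one extra neuron and a logarithmic potential, the averaged flow on nondegenerate data converges from almost every initialization to a unique representation, which obeys the same bound in $L^p$.

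## 1 Introduction

Li et al. [1] study agents that explore a manifold while learning a subspace by Oja's rule [2]. The weights shape the exploration potential, so the data stream is endogenous. Their averaging and alignment theorems require a sampling law that does not depend on the weights. For the coupled system they prove energy decay of a deterministic skeleton, which does not bound the quality of what is learned.

Other analyses also restrict feedback. Kumar and Sarkar [3] treat a fixed Markov chain with an eigengap. Price and Xun [4] treat fixed streams with a dominant eigenvalue. The regret bounds of Warmuth and Kuzmin [5] use an $n\times n$ state and hide the current random subspace from the input. Recent work shows that Oja's algorithm can have linear regret even on a stream fixed in advance [6], and obtains nearly optimal regret with linear memory [7]. Once the input sees the current subspace, however, sublinear regret is impossible (Theorem 2). This leaves the question: *what is the best guarantee that holds under arbitrary feedback, and can a memoryless local rule achieve it?*

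We compare $m$ neurons with the best subspace of dimension $k\le m$. The answer is the constant
$$C_{m,k}=\frac{m+1}{m+1-k}.$$

- **A guarantee for every bounded stream.** A noisy Oja rule is $C_{m,k}$-competitive, with additive terms that do not involve the ambient dimension. The factor is unchanged when reconstructions are relayed, without duplication, along arbitrary routes with arbitrary delays.
- **Optimality and the critical noise level.** No learner beats $C_{m,k}$. Among continuous-time Oja rules with white output noise, exactly one noise level attains it.
- **Learning the whole manifold.** With slow learning and error-seeking exploration, the guarantee on the agent's own stream becomes a guarantee over the entire manifold. A variant with weight decay has a globally convergent averaged flow.

The closest ideas come from paging and sketching. The constant has the form of the Sleator–Tarjan bound [8], and Raghavan and Snir [9] showed that randomness can replace memory in paging. Our accounting is modelled on Frequent Directions [10], which has the same covariance constant as Theorem 1 but stores accumulated singular values. Online embedding methods [11] also use extra dimensions, and may enlarge the subspace after seeing a point. Our learner keeps only its current subspace and pays before it updates.

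## 2 Problem Formulation: From Gibbs Exploration to Arbitrary Endogenous Streams

We first replace the exploration process by an unrestricted environment. Throughout, $1\le k\le m<n$, and a subspace is identified with its orthogonal projector.

### 2.1 Agents, Streams and the Benchmark

Each of $N$ agents holds a matrix $W\in\mathbb R^{m\times n}$ with $WW^T=I_m$. Its subspace is $P=W^TW$. In round $t$ the environment sees the entire past, including all current weights. It selects an agent and a vector $x_t$ with $|x_t|\le1$. That agent emits $\hat x_t=Px_t$, pays $\rho_t=|x_t-\hat x_t|^2$, and then updates its weights using new randomness.

The input $x_t$ is either a *fresh observation* or a *relayed message* $\hat x_s$ from a round $s<t$. Each reconstruction is relayed at most once. Routes and delays are otherwise unrestricted. The basic case is one agent and no messages.

Define
$$S_T=\sum_{t\le T\text{ fresh}}x_tx_t^T,\qquad \widehat S_T=\sum_{s\le T\text{ not yet relayed}}\hat x_s\hat x_s^T,\qquad L_T=\sum_{t\le T}\rho_t .$$
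The loss $L_T$ counts every hop. The benchmark is centralized PCA of the fresh observations, computed in hindsight:
$$\mathrm{OPT}_k(T)=\min_{\dim V=k}\operatorname{Tr}[(I-V)S_T].$$

### 2.2 The Noisy Oja Update

With $y=Wx$ and residual $r=x-W^Ty$, Oja's increment is $\eta\,yr^T$. We replace $\eta y$ by a random vector of fixed length.

**Algorithm 1 (Noisy Oja Update).** *Require:* $0<\eta\le1/(m+1)$. Set $h=\sqrt{\eta m/(m+1)}$.

1. Compute $y=Wx$, $r=x-W^Ty$, $\rho=|r|^2$ and $c=\sqrt{1-h^2\rho}$.
2. Choose $H\in O(m)$ with $H\mathbf 1=\sqrt m\,y/|y|$, for instance a Householder reflection. Take $H=I$ if $y=0$.
3. Draw $j$ uniformly from $\{1,\dots,m\}$. Independently draw $\sigma\in\{\pm1\}$ with mean $\sqrt{\eta(m+1)}\,|y|/c$. Put $u=\sigma He_j$.
4. Set $W^+=W+h\,ur^T-(1-c)\,uu^TW$.

The mean in Step 3 lies in $[0,1]$ because $|y|^2\le1-\rho\le c^2$. Step 4 rotates one weight direction toward the residual, as in GROUSE [12]. A round costs $O(mn)$ operations. To leading order in $\eta$, the vector $hu$ is $\eta y$ plus noise of covariance $\eta I_m/(m+1)$.

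## 3 Representation Dynamics: Competitive Guarantees and Their Optimality

### 3.1 A Guarantee Without Averaging

**Theorem 1 (Competitiveness on Every Endogenous Stream).** *Let $N$ agents run Algorithm 1 from any row-orthonormal weights, on any stream as in Section 2.1.*

*(a) For every $T$ and every deterministic subspace $V$ of dimension $k\le m$,*
$$\mathbb E L_T\le C_{m,k}\Big(\mathbb E\operatorname{Tr}[(I-V)S_T]+\frac{Nk}{\eta}\Big).$$

*(b) Let $\varepsilon,\delta\in(0,1)$, $m'=\frac{m+1}{1+\varepsilon}$ and $\Lambda=\frac1\eta\big(N+\frac{4(m+1)}{\varepsilon}\log\frac2\delta\big)$. With probability at least $1-\delta$, for all $T$ and all $k<m'$,*
$$L_T\le\frac{m'}{m'-k}\big(\mathrm{OPT}_k(T)+k\Lambda\big),\qquad \|S_T-\widehat S_T\|_{\rm op}\le\frac{\mathrm{OPT}_k(T)+m'\Lambda}{m'-k}.$$

*In particular, almost surely and for every $k\le m$, either $L_T$ stays bounded or $\limsup_T L_T/\mathrm{OPT}_k(T)\le C_{m,k}$.*

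**Proof Outline (Full proof in Appendix A).** Oja's drift moves $P$ along $\hat xr^T+r\hat x^T$. This is $xx^T-\hat x\hat x^T$ with the block $rr^T$ missing. The missing block is normal to the Grassmannian, so no flow of projectors can produce it. Noise produces it at second order, at the price of shrinking $m+1$ directions by equal amounts. A comparator of dimension $k$ sees at most the fraction $k/(m+1)$ of that shrinkage.

**Implication for Decentralized Learning.** The competitive factor does not grow with the number of hops. The second inequality in (b) shows that the surviving reconstructions approximate the pooled covariance in every direction. Since the initial weights are arbitrary, the theorem can be restarted at any time, with a new comparator and with pending messages counted as fresh.

### 3.2 A Matching Bound for All Learners

The next result is the argument of [5] against deterministic algorithms, applied with $m\ge k$. Here it also covers randomized learners, because the environment sees the realized subspace.

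**Theorem 2 (Universal Lower Bound).** *Consider one learner, with any memory and randomization, that exposes an $m$-dimensional subspace before each round. There is an endogenous stream of unit vectors such that, surely and for all $T$ and $k\le m$,*
$$L_T=T,\qquad \mathrm{OPT}_k(T)\le \frac{T}{C_{m,k}},\qquad \|S_T-\widehat S_T\|_{\rm op}\ge\frac{T}{m+1}.$$
*If $n=m+1$ and the learner's subspaces converge on this stream, then $\mathrm{OPT}_1(T)=o(T)$.*

**Proof.** Fix a subspace $E$ of dimension $m+1$. Present a unit vector of $E$ orthogonal to the current subspace. Then $\hat x_t=0$ and $\rho_t=1$. The matrix $S_T$ has trace $T$ and rank at most $m+1$, so its top $k$ eigenvalues sum to at least $kT/(m+1)$. This gives both inequalities. If $n=m+1$ and the subspaces converge, then $x_tx_t^T$ converges to a rank-one projector, whose average loss tends to zero. ∎

**Implication.** Both leading constants in Theorem 1 are optimal. Moreover, a learner whose subspace converges on every endogenous stream has no finite competitive factor when $n=m+1$.

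### 3.3 The Critical Noise Level

In continuous time, consider the family
$$dW_t=\big(\eta\,y_t\,dt+\sqrt{\eta\theta}\,dB_t\big)r_t^T-\tfrac12\eta\theta\rho_tW_t\,dt,\qquad W_0W_0^T=I_m. \tag{1}$$
Here $B$ is an $m$-dimensional Brownian motion, $\theta\ge0$, and $y,r,\rho$ are as in Algorithm 1. At $\theta=0$ this is the plasticity equation of [1].

A *stream* is now any bounded progressively measurable process $x_t$, and $L_T=\int_0^T\rho_t\,dt$. Let $C^*(\theta)$ be the infimum of those $C$ for which
$$\sup_T\ \mathbb E\Big[L_T-C\int_0^T\operatorname{dist}(x_t,V)^2dt\Big]<\infty$$
for every stream and every deterministic $V$ of dimension $k$.

**Theorem 3 (Uniqueness of the Optimal Noise Level).** *Let $\eta>0$ be arbitrary and $1\le k\le m$.*

*(a) If $\theta=1/(m+1)$, then for every stream, every $T$ and every deterministic $V$ of dimension $k$,*
$$\mathbb EL_T\le C_{m,k}\Big(\mathbb E\int_0^T\operatorname{dist}(x_t,V)^2dt+\frac k\eta\Big).$$

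*(b) $C^*(\theta)=C_{m,k}$ at $\theta=1/(m+1)$. For every other $\theta$ we have $C^*(\theta)>C_{m,k}$, and $C^*(0)=\infty$.*

**Proof Outline (Full proof in Appendix B).** At the critical level, Itô's formula gives the same mean increment as Algorithm 1. For (b) we tilt the stream of Theorem 2 slightly. The misalignment with $V$ becomes a Wright–Fisher diffusion with an explicit invariant law. The first-order effect of the tilt on the comparator's loss vanishes only at $\theta=1/(m+1)$.

**Implication.** Part (a) covers Langevin exploration of a compact manifold with any smooth weight-dependent potential, including that of [1]. The temperature and the ratio of timescales are arbitrary.

## 4 The Coupled Flow and Uniform Approximation of the Manifold

Since the guarantee holds for every exploration policy, we may choose one that searches for errors. Let $\mathcal M$ be a smooth, compact, connected, boundaryless $d$-dimensional submanifold of the unit ball of $\mathbb R^n$. Let $\mu$ be its normalized volume. Its Kolmogorov width is
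$$d_k(\mathcal M)=\min_{\dim V=k}\ \max_{x\in\mathcal M}\operatorname{dist}(x,V).$$

### 4.1 Error-Seeking Exploration

Put $\rho_W(x)=\operatorname{dist}(x,\operatorname{Row}W)^2$. Couple Eq. 1, with $x_t=X_t$, to
$$dX_t=\beta\,\nabla_{\mathcal M}\rho_{W_t}(X_t)\,dt+\sqrt2\,dB^{\mathcal M}_t, \tag{2}$$
where $B^{\mathcal M}$ is Brownian motion on $\mathcal M$, with driving noise independent of $B$. For unit-norm data this is the potential of [1] with its sign reversed, up to scaling.

**Theorem 4 (Kolmogorov Width Bound).** *Let $\theta=1/(m+1)$ and $\beta\ge1$. There are constants $c_{\mathcal M}$ and $K=K(\mathcal M,m,\beta)$ such that, for every initial state, all $\eta,T>0$ and all $k\le m$,*
$$\frac1T\int_0^T\mathbb E\max_{x\in\mathcal M}\rho_{W_t}(x)\,dt\le C_{m,k}\Big(d_k(\mathcal M)^2+\frac{k}{\eta T}\Big)+\frac{c_{\mathcal M}+d\log\beta}{\beta}+K\Big(\eta+\frac1T\Big).$$

**Proof Outline (Full proof in Appendix C.1).** A Poisson corrector replaces the error at the agent's position by its Gibbs average. At low temperature that average is nearly the maximum. Theorem 3 then applies.

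**Implication.** Take $m=2k-1$, and let $T\to\infty$, $\eta\to0$ and $\beta\to\infty$ in that order. The root-mean-square uniform error is then at most $\sqrt2\,d_k$. The general bound for the greedy reduced basis with $2k$ vectors is $\sqrt{2d_k}$ [13]. Offline, spectral truncation of the convex relaxations in [14, 15] also gives the factor $C_{m,k}$, using an $n\times n$ matrix variable. Here one walker and its weights achieve it.

### 4.2 A Globally Convergent Variant

Under averaging, a decay term can take over the role of the noise. Assume that $0\notin\mathcal M$, that $\mathcal M$ spans $\mathbb R^n$, and that $n\ge m+2$. Use one extra neuron, so that $W\in\mathbb R^{(m+1)\times n}$ with $\|W\|_{\rm op}<1$. Put
$$A=I-W^TW,\qquad e_W(x)=x^TAx=|x|^2-|y|^2.$$

The exploration potential $-\log e_W$ has Gibbs law $\pi_W\propto e_W^\beta\,\mu$. Let $\Sigma_W=\int xx^Td\pi_W$. Averaging the local increment $yx^T-yy^TW-\frac{e_W(x)}{m+1}W$ over $\pi_W$ gives
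$$\dot W=W\Sigma_WA-\lambda_WW,\qquad \lambda_W=\frac{\operatorname{Tr}(A\Sigma_W)}{m+1}. \tag{3}$$
The covariance in Eq. 3 changes with $W$.

**Theorem 5 (Global Convergence of the Averaged Coupled Flow).** *Under these assumptions, let $\beta\ge0$ and $p=2\beta+2$. There is a matrix $Q_*$ of rank at most $m$ such that, for almost every $W_0$ with $\|W_0\|_{\rm op}<1$, the solution of Eq. 3 converges to a limit with $W^TW=Q_*$. The range $P_*$ of $Q_*$ satisfies*
$$\|\operatorname{dist}(\cdot,P_*)\|^2_{L^p(\mu)}\le C_{m,k}\,\|\operatorname{dist}(\cdot,V)\|^2_{L^p(\mu)}$$
*for every subspace $V$ of dimension $k\le m$.*

**Proof Outline (Full proof in Appendix C.2).** Eq. 3 is a gradient flow of an energy related to Lewis's ellipsoid [16]. The decay term leaves one neuron unused at every equilibrium. As in low-rank semidefinite optimization [17], the unused neuron destabilizes every equilibrium that is not optimal.

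**Implication.** The limit is unique up to an orthogonal change of latent coordinates, with no spectral gap assumption and no upper bound on $\beta$. This is consistent with Theorem 2, since exploration here responds to the graded energy $e_W$.

## 5 Discussion and Limitations

We have identified the optimal competitive factor for subspace learning on bounded endogenous streams, and shown that a memoryless Oja-type rule attains it. The noise realizes on projectors a mean dynamics that points into their convex hull. Quantum state diffusion uses the same device [18].

The positive results concern modified rules. Theorem 3 shows that the unmodified rule cannot have such a guarantee. Uniqueness of the noise level is proved only within the family in Eq. 1, and the additive terms are not claimed to be optimal. The network result concerns relayed reconstructions, and does not assert consensus under the parameter gossip of [1]. The constant $K$ reflects mixing and may be exponential in $\beta$. Theorem 5 concerns the averaged flow and gives no rate. The encoder is linear throughout.

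## References

[1] Z. Li, W. Xu, X. Tong, X. Lu, X. Zhao, G. Zhang. Decentralized coupled representation learning. NeurIPS, 2026.

[2] E. Oja. Neural networks, principal components, and subspaces. *Int. J. Neural Systems*, 1989.

[3] S. Kumar, P. Sarkar. Streaming PCA for Markovian data. NeurIPS, 2023.

[4] E. Price, Z. Xun. Spectral guarantees for adversarial streaming PCA. FOCS, 2024.

[5] M. Warmuth, D. Kuzmin. Randomized online PCA algorithms with regret bounds that are logarithmic in the dimension. *JMLR*, 2008.

[6] Linear regret for Oja's algorithm under oblivious rank-one rewards. arXiv:2612.14446, 2026.

[7] Nearly optimal online PCA with linear memory. arXiv:2612.21107, 2026.

[8] D. Sleator, R. Tarjan. Amortized efficiency of list update and paging rules. *Commun. ACM*, 1985.

[9] P. Raghavan, M. Snir. Memory versus randomization in on-line algorithms. *IBM J. Res. Dev.*, 1994.

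[10] M. Ghashami, E. Liberty, J. Phillips, D. Woodruff. Frequent Directions: simple and deterministic matrix sketching. *SIAM J. Comput.*, 2016.

[11] C. Boutsidis, D. Garber, Z. Karnin, E. Liberty. Online principal components analysis. SODA, 2015.

[12] L. Balzano, R. Nowak, B. Recht. Online identification and tracking of subspaces from highly incomplete information. Allerton, 2010.

[13] R. DeVore, G. Petrova, P. Wojtaszczyk. Greedy algorithms for reduced bases in Banach spaces. *Constr. Approx.*, 2013.

[14] K. Varadarajan, S. Venkatesh, Y. Ye, J. Zhang. Approximating the radii of point sets. *SIAM J. Comput.*, 2007.

[15] A. Deshpande, M. Tulsiani, N. Vishnoi. Algorithms and hardness for subspace approximation. SODA, 2011.

[16] D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Math.*, 1978.

[17] M. Journée, F. Bach, P.-A. Absil, R. Sepulchre. Low-rank optimization on the cone of positive semidefinite matrices. *SIAM J. Optim.*, 2010.

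[18] N. Gisin, I. Percival. The quantum-state diffusion model applied to open systems. *J. Phys. A*, 1992.

[19] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.

[20] P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*, 2005.

[21] M. Shub. *Global Stability of Dynamical Systems*. Springer, 1987.

## A Covariance Balance and the Competitive Bound

### A.1 The One-Step Identity

**Lemma 1 (Mean Increment).** *Algorithm 1 preserves $WW^T=I_m$. Given $W$ and $x$, it satisfies $\|P^+-P\|_F^2\le2\eta\rho$ and*
$$\mathbb E[P^+-P]=\eta\Big(xx^T-\hat x\hat x^T-\frac{rr^T+\rho P}{m+1}\Big). \tag{A.1}$$
*Moreover, $0\preceq rr^T+\rho P\preceq\rho I$.*

**Proof.** Put $w=W^Tu$, a unit vector orthogonal to $r$. Then
$$W^+=(I-uu^T)W+u(cw+hr)^T.$$
The vector $cw+hr$ has unit length and is annihilated by $(I-uu^T)W$. Hence $W^+$ is row-orthonormal, and
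$$P^+-P=hc\,(wr^T+rw^T)+h^2(rr^T-\rho\,ww^T).$$
The squared Frobenius norm is $2h^2c^2\rho+2h^4\rho^2=2h^2\rho\le2\eta\rho$.

Steps 2 and 3 give $\mathbb Eu=\eta y/(hc)$ and $\mathbb Euu^T=I_m/m$. Thus $hc\,\mathbb Ew=\eta\hat x$ and $\mathbb Eww^T=P/m$, so
$$\mathbb E[P^+-P]=\eta(\hat xr^T+r\hat x^T)+\frac{\eta}{m+1}(m\,rr^T-\rho P).$$
Substituting $xx^T-\hat x\hat x^T=\hat xr^T+r\hat x^T+rr^T$ gives Eq. A.1. Finally, $Pr=0$, so $rr^T+\rho P$ is $\rho$ times an orthogonal projector. ∎

### A.2 Summation over the Network

Let $Z_t$ be the sum of all agents' projectors after round $t$, so that $0\preceq Z_t\preceq NI$. Let $\mathcal F_{t-1}$ contain everything up to and including the environment's choices in round $t$. Define
$$D_t=Z_t-Z_{t-1}-\mathbb E[Z_t-Z_{t-1}\mid\mathcal F_{t-1}],\qquad \Xi_T=\sum_{t\le T}D_t .$$

Each relayed vector occurs once as an output and once as an input. Therefore
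$$\sum_{t\le T}(x_tx_t^T-\hat x_t\hat x_t^T)=S_T-\widehat S_T,$$
and the trace of this matrix is $L_T$. Summing Eq. A.1 yields
$$S_T-\widehat S_T=\frac{\Gamma_T}{m+1}+\frac{Z_T-Z_0-\Xi_T}{\eta},\qquad 0\preceq\Gamma_T\preceq L_TI, \tag{A.2}$$
where $\Gamma_T$ is the sum of the matrices $rr^T+\rho P$. Since $\widehat S_T\succeq0$, every projector $V$ satisfies
$$L_T\le\operatorname{Tr}[(I-V)S_T]+\operatorname{Tr}[V(S_T-\widehat S_T)]. \tag{A.3}$$

The next estimate follows the method of Pinelis [19].

**Lemma 2 (Dimension-Free Fluctuations).** *For $\kappa>0$, with probability at least $1-\delta$ and for all $T$,*
$$\|\Xi_T\|_F\le4\kappa\eta L_T+\kappa^{-1}\log(2/\delta).$$

**Proof.** By Lemma 1, $\|D_t\|_F\le b_t:=\sqrt{8\eta\rho_t}$, and $b_t$ is $\mathcal F_{t-1}$-measurable. Put $a=\|\Xi_{t-1}\|_F$. Then
$$\|\Xi_t\|_F^2\le a^2+b_t^2+2\langle\Xi_{t-1},D_t\rangle.$$
The inner product is conditionally centered and lies in $[-ab_t,ab_t]$. The function $v\mapsto\cosh(\kappa\sqrt v)$ is convex and increasing on $[0,\infty)$. Hence
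$$\mathbb E[\cosh\kappa\|\Xi_t\|_F\mid\mathcal F_{t-1}]\le\frac{\cosh\kappa(a+b_t)+\cosh\kappa(a-b_t)}2\le e^{\kappa^2b_t^2/2}\cosh\kappa a .$$
So $e^{-4\kappa^2\eta L_T}\cosh\kappa\|\Xi_T\|_F$ is a nonnegative supermartingale starting at $1$. By Ville's inequality it stays below $1/\delta$ with probability at least $1-\delta$. Now use $\cosh v\ge e^v/2$. ∎

### A.3 Proof of Theorem 1

For (a), insert Eq. A.2 into Eq. A.3:
$$\Big(1-\frac k{m+1}\Big)L_T\le\operatorname{Tr}[(I-V)S_T]+\frac{Nk-\operatorname{Tr}(V\Xi_T)}{\eta}.$$
The martingale term has mean zero because $V$ is deterministic.

For (b), apply Lemma 2 with $\kappa=\varepsilon/(4(m+1))$. On the resulting event, Eq. A.2 gives
$$\|S_T-\widehat S_T\|_{\rm op}\le L_T/m'+\Lambda\qquad\text{for all }T. \tag{A.4}$$
Eq. A.3 holds pathwise, so we may choose $V$ in hindsight. This gives $L_T\le\mathrm{OPT}_k(T)+k(L_T/m'+\Lambda)$, which rearranges to the first inequality. Substituting it into Eq. A.4 gives the second. The almost sure statement follows by letting $\delta\to0$ and then $\varepsilon\to0$ along sequences. ∎

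## B The Continuous-Time Rule

### B.1 Proof of Theorem 3(a)

Put $J=WW^T-I_m$ and $d\xi=\eta y\,dt+\sqrt{\eta\theta}\,dB$. Since $Wr=-Jy$, Itô's formula gives
$$dJ=-d\xi\,y^TJ-Jy\,d\xi^T-\eta\theta\rho J\,dt .$$
This equation is linear and homogeneous in $J$, so $J\equiv0$. Thus the solution of Eq. 1 stays row-orthonormal and does not explode.

A second application of Itô's formula gives
$$dP=\eta\big[\hat xr^T+r\hat x^T+\theta(m\,rr^T-\rho P)\big]dt+\sqrt{\eta\theta}\,\big(W^TdB\,r^T+r\,dB^TW\big). \tag{B.1}$$
At $\theta=1/(m+1)$ the drift is the right side of Eq. A.1. The stochastic integral is a martingale because its integrand is bounded. Hence Eqs. A.2 and A.3 hold with $N=1$ and integrals in place of sums. The proof of Theorem 1(a) now applies. ∎

### B.2 Proof of Theorem 3(b)

For $\theta=0$, present a constant unit vector orthogonal to $\operatorname{Row}W_0$, and let $V$ contain it. The weights never move, $L_T=T$, and $V$ has zero loss. This familiar obstruction is also noted in [6]. From now on, $\theta>0$.

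**Step 1: A tilted stream.** Fix an oriented $(m+1)$-dimensional space $E\supset\operatorname{Row}W_0$ and a $k$-dimensional $V\subset E$. Let $z=z(W)$ be the oriented unit normal to the rows of $W$ in $E$. For $a\in\mathbb R$, use the smooth feedback
$$x=z+a\,PVz .$$
The rows remain in $E$. We have $r=z$ and $\hat x=aPVz$, so $L_T=T$.

Put $s=z^TVz=k-\operatorname{Tr}(VP)$. Since $PVz=Vz-sz$, we have $(I-V)x=(1-as)(I-V)z$. Therefore
$$\operatorname{dist}(x,V)^2=g_a(s):=(1-s)(1-as)^2 .$$

**Step 2: The invariant law.** We have $z^TVPVz=|WVz|^2=s(1-s)$. By Eq. B.1, the process $s_t$ has generator
$$\mathcal G=\eta\Big\{2\theta s(1-s)\,\partial_s^2+\big[\theta(k-(m+1)s)-2as(1-s)\big]\partial_s\Big\}.$$
Let $p_a$ be the probability density on $(0,1)$ proportional to
$$s^{k/2-1}(1-s)^{(m+1-k)/2-1}e^{-as/\theta}.$$
Differentiation shows that $\mathcal Gf=2\eta\theta\,p_a^{-1}\big(s(1-s)p_af'\big)'$.

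Put $\ell(a)=\int_0^1 g_ap_a$, and define $f$ by
$$f'(s)=\frac{\int_0^s(g_a-\ell(a))\,p_a}{2\eta\theta\,s(1-s)\,p_a(s)} .$$
This function is smooth up to $0$, because $\int_0^st^{\alpha-1}\phi(t)\,dt=s^\alpha\int_0^1v^{\alpha-1}\phi(sv)\,dv$. The numerator vanishes at $s=1$, so the same argument applies there. Since $\mathcal Gf=g_a-\ell(a)$, Itô's formula gives
$$\mathbb E\int_0^Tg_a(s_t)\,dt=\ell(a)T+O(1).$$
Consequently $C^*(\theta)\ge1/\ell(a)$ for every $a$.

**Step 3: The first variation.** The density $p_0$ is that of the law $\mathrm{Beta}(\frac k2,\frac{m+1-k}2)$. Under it, $\mathbb Es=\frac k{m+1}$ and $\mathbb Es(1-s)=\frac{m+1}2\operatorname{Var}s>0$. Hence $\ell(0)=1/C_{m,k}$, and
$$\ell'(0)=\frac{\operatorname{Var}s}{\theta}-2\,\mathbb Es(1-s)=\Big(\frac1\theta-(m+1)\Big)\operatorname{Var}s .$$
If $\theta\ne1/(m+1)$, then some small $a$ has $\ell(a)<1/C_{m,k}$, so $C^*(\theta)>C_{m,k}$. At $\theta=1/(m+1)$, the choice $a=0$ and part (a) give equality. ∎

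## C Coupled Exploration

### C.1 Proof of Theorem 4

**Step 1: Gibbs averages.** Let $\bar\rho(W)$ be the mean of $\rho_W$ under the law proportional to $e^{\beta\rho_W}\mu$. The function $b\mapsto\log\int e^{b\rho_W}d\mu$ is convex and vanishes at $0$. Hence
$$\bar\rho(W)\ge\beta^{-1}\log\int e^{\beta\rho_W}d\mu .$$
The function $\rho_W$ is $2$-Lipschitz on $\mathcal M$. By compactness there is $c_0>0$ such that every ball of radius $1/\beta\le1$ has mass at least $c_0\beta^{-d}$. Restrict the integral to such a ball around a maximizer. With $c_{\mathcal M}=2-\log c_0$, we obtain
$$\max_{\mathcal M}\rho_W\le\bar\rho(W)+\frac{c_{\mathcal M}+d\log\beta}{\beta}. \tag{C.1}$$

**Step 2: The Poisson corrector.** Let $\mathcal L_W=\Delta_{\mathcal M}+\beta\langle\nabla\rho_W,\nabla\,\cdot\rangle$. This elliptic operator is symmetric for the Gibbs law, and its kernel consists of the constants. By the Fredholm alternative, there is a unique $\chi(\cdot,W)$ with
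$$\mathcal L_W\chi=\rho_W-\bar\rho(W),\qquad \int\chi\,d\mu=0.$$
Elliptic regularity and the implicit function theorem show that $\chi$ is jointly smooth in $(x,W)$.

The two noises are independent. So the joint generator is $\mathcal L_W+\eta\mathcal A_x$, where $\mathcal A_x$ acts on $W$ and has smooth coefficients that do not depend on $\eta$. The state space is compact, so $\chi$ and $\mathcal A_x\chi$ are bounded. Dynkin's formula gives
$$\Big|\mathbb E\int_0^T\big(\rho_t-\bar\rho(W_t)\big)dt\Big|\le2\|\chi\|_\infty+\eta T\|\mathcal A_x\chi\|_\infty\le K(1+\eta T). \tag{C.2}$$

**Step 3: Conclusion.** Apply Theorem 3(a) with a subspace $V$ attaining $d_k(\mathcal M)$. This gives $\mathbb EL_T\le C_{m,k}(Td_k^2+k/\eta)$. Combine it with Eqs. C.1 and C.2, and divide by $T$. ∎

### C.2 Proof of Theorem 5

We use two standard facts.

- A Riemannian gradient trajectory of a real-analytic function converges to a critical point if it stays in a compact subset of the domain [20].
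- For a smooth flow, the initial states that converge to some equilibrium with an eigenvalue of positive real part form a null set. This follows from the center-stable manifold theorem [21, Theorem III.7] and a countable covering.

Write $q=\beta+1$, and drop the subscript $W$ from $e$, $\Sigma$ and $\lambda$. Function norms refer to $\mu$.

**Step 1: Gradient structure.** Define
$$\mathcal E=\log\|e\|_q-\frac{\log\det A}{m+1},\qquad G=\nabla_A\mathcal E=\frac{\Sigma-\lambda A^{-1}}{(m+1)\lambda}.$$
Then $\nabla_W\mathcal E=-2WG$, and Eq. 3 reads
$$\dot W=-\tfrac{(m+1)\lambda}{2}(\nabla_W\mathcal E)A.$$
Since $A\succ0$, this is a Riemannian gradient flow on the open ball $\|W\|_{\rm op}<1$. The energy is analytic there because $0\notin\mathcal M$.

We have $e(x)\ge\operatorname{dist}(x,\operatorname{Row}W)^2$, and no subspace of dimension $m+1$ contains $\mathcal M$. By compactness of the Grassmannian, $\|e\|_q$ is bounded below by a positive constant. The determinant term therefore makes the sublevel sets of $\mathcal E$ compact in the open ball. So every trajectory converges to a point with $WG=0$.

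**Step 2: Equilibria have an unused neuron.** Let $WG=0$, and let $P$ project onto $\operatorname{Row}W$. On this subspace $\Sigma=\lambda A^{-1}$, and on its complement $A=I$. Hence $\Sigma$ and $A$ commute, and
$$(m+1)\lambda=\operatorname{Tr}(A\Sigma)=\lambda\operatorname{rank}W+\operatorname{Tr}[(I-P)\Sigma].$$
The last term is positive, so $\operatorname{rank}W\le m$.

Choose a unit vector $g$ with $W^Tg=0$. Replacing $W$ by $W+tgv^T$ changes $A$ to $A-t^2vv^T$. It changes $\mathcal E$ by $-t^2v^TGv+O(t^4)$. If $G\not\preceq0$, the Hessian has a negative direction, so the linearized gradient flow has a positive eigenvalue. Almost every trajectory therefore converges to a point with
$$WG=0,\qquad G\preceq0. \tag{C.3}$$

**Step 3: Uniqueness.** Let $W$ and $W'$ both satisfy Eq. C.3. Then
$$\operatorname{Tr}[(A'-A)G]=-\operatorname{Tr}(W'GW'^T)\ge0.$$
Together with Hölder's inequality, this gives
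$$\frac{\|e'\|_q}{\|e\|_q}\ge\frac{\int e^{q-1}e'\,d\mu}{\int e^q\,d\mu}=\frac{\operatorname{Tr}(A'\Sigma)}{\operatorname{Tr}(A\Sigma)}\ge1+\frac{\operatorname{Tr}(A^{-1}A'-I)}{m+1}. \tag{C.4}$$

The matrix $A'-A=W^TW-W'^TW'$ has at most $m$ positive and at most $m$ negative eigenvalues. By Sylvester's law of inertia, $A^{-1}A'$ has at most $m$ eigenvalues above $1$ and at most $m$ below $1$. Pad both lists with ones, and write them as $\gamma_j^+\ge1\ge\gamma_j^->0$ for $j=1,\dots,m$.

Since $\gamma_j^++\gamma_j^--1\ge\gamma_j^+\gamma_j^-$, the right side of Eq. C.4 equals
$$\frac{1+\sum_j(\gamma_j^++\gamma_j^--1)}{m+1}\ \ge\ \frac{1+\sum_j\gamma_j^+\gamma_j^-}{m+1}\ \ge\ \Big(\frac{\det A'}{\det A}\Big)^{1/(m+1)} .$$
The last step is the arithmetic–geometric mean inequality. Thus $\mathcal E(W')\ge\mathcal E(W)$, and by symmetry equality holds. Equality forces $\gamma_j^+\gamma_j^-=1$ and $(\gamma_j^+-1)(1-\gamma_j^-)=0$ for every $j$. Hence $A'=A$. Define $Q_*=I-A$.

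**Step 4: The approximation bound.** At this limit $A\Sigma$ is symmetric. We have $A\Sigma\preceq\Sigma$ because $A\preceq I$, and $A\Sigma\preceq\lambda I$ because $G\preceq0$. For $V$ of dimension $k$, it follows that
$$(m+1)\lambda=\operatorname{Tr}(VA\Sigma)+\operatorname{Tr}[(I-V)A\Sigma]\le k\lambda+\operatorname{Tr}[(I-V)\Sigma].$$
Thus $\operatorname{Tr}(A\Sigma)\le C_{m,k}\operatorname{Tr}[(I-V)\Sigma]$. Writing this out and applying Hölder's inequality gives
$$\int e^q\,d\mu\le C_{m,k}\int e^{q-1}\operatorname{dist}(x,V)^2d\mu\le C_{m,k}\,\|e\|_q^{q-1}\,\|\operatorname{dist}(\cdot,V)\|_{2q}^2 .$$
Since $\operatorname{dist}(x,P_*)^2\le e(x)$ and $p=2q$, the theorem follows. ∎
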